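# When Does Optimal Subdata Contain Middle Points? Phase Transitions for Second-Order Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-based optimal subdata selection (IBOSS) for second-order models imitates the D-optimal designs on the cube, which set some variables to their middle values. We ask whether the exactly D-optimal subset of $k$ out of $n$ random rows does the same. The $p$ variables are independent, with a common even, positive, Lipschitz density $g$ on $[-1,1]$. We put $R=(n/k)^{1/p}$ and assume $k\le n/3$ and $k/(p^4R)\to\infty$.

For fixed $p\ge3$ and $k/n\to0$, the numbers of middle values in the selected rows follow one particular optimal design, that of Kôno. For $p\to\infty$, there are two phase transitions. If $R=o(\sqrt p)$, the optimal subdata consists, up to $o(k)$ rows, of the rows of largest norm, as for a first-order model. If $R/\log p\to\infty$ and $p/\{eg(1)R\}^2\to\lambda$, a typical selected row has no middle value when $\lambda\ge1$, and a Poisson$(1-\lambda)$ number of them when $\lambda<1$ and $\log R=o(\sqrt p)$. At $\log R\asymp\sqrt p$, the Poisson law deforms through an explicit family into the law of exactly one middle value per row.

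**Keywords:** Bounded design, D-optimality, IBOSS, Phase transition, Second-order model

## 1 Introduction

When a data set is too large to analyze or to label, one can fit the model to a well-chosen subset of its rows. The IBOSS approach of Wang, Yang, and Stufken (2019) takes an optimal design as its guide. For first-order models, this leads to rows with extreme values. He, Li, Song, and Yang (2024) extended the approach to second-order models, whose D-optimal designs on the cube are supported on $\{-1,0,1\}^p$. Their algorithm therefore also selects middle values, in the proportion that these designs prescribe.

Two of their observations call for an explanation. For $p\ge3$ there are infinitely many D-optimal designs, including those of Kiefer (1961) and Kôno (1962), and the criterion does not distinguish among them. Also, the second-order algorithm often selects nearly the same rows as the first-order one, more so as $p$ grows. Both observations lead to one question: *what does the best subdata actually look like?* A designer can use any point of the cube as often as desired. A data set offers few rows near each support point, and far fewer near some than near others.

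The optimal designs are well understood. Farrell, Kiefer, and Walbran (1967) described the symmetric ones, Bos (2022) revisited Kôno's, and Harman, Filová, and Rosa (2024) studied polytopes of optimal designs in general. A limited supply of rows is modeled by bounded designs, whose equivalence theorem (Sahm & Schwabe, 2001) underlies the algorithms of Pronzato and Wang (2021) and Yang et al. (2026). The closest structural results concern simpler models. Reuter and Schwabe (2023) treated quadratic regression in one variable, where the optimal design is unique, including the limit $k/n\to0$. Glemser and Schwabe (2023) treated first-order models with elliptical variables. We know of no description of the optimal subdata for the second-order model in several variables.

This paper gives such a description for independent, symmetric variables on the cube, provided $k$ is not too small. It makes three contributions.

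1. For fixed $p$, scarcity breaks the tie among optimal designs. Positive densities select Kôno's design. Densities more U-shaped than the arcsine law select Kiefer's when $p=3,4,5$.
2. For large $p$ and $(n/k)^{1/p}=o(\sqrt p)$, the second-order terms change only a vanishing fraction of the selected rows.
3. For larger data sets, we locate the threshold at which middle values are selected, with its constant. We also find their limiting law and a second transition in that law.

Section 2 states the results, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 D-optimal subdata in second-order models

### 2.1 Model setup and information matrix

The rows $\boldsymbol x_1,\dots,\boldsymbol x_n$ are i.i.d. with law $\mu$ on $[-1,1]^p$. Under $\mu$, the coordinates are independent with a common even density $g$. The regression vector $\boldsymbol f(\boldsymbol x)$ lists the $m=(p+1)(p+2)/2$ monomials of degree at most two. For a design $\eta$, that is, a probability measure on the cube, put

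$$\mathbf M(\eta)=E_\eta\,\boldsymbol f\boldsymbol f^T,\qquad \Phi(\eta)=\log\det\mathbf M(\eta).$$

A subdata $S$ is a set of $k$ rows, identified with its empirical measure. Let $S^*$ be any subdata that maximizes $\Phi$.

Fix any $c_0\in(0,1)$, and call a coordinate a *middle value* if its absolute value is below $c_0$. Let $N(\boldsymbol x)$ be the number of middle values in a row. We study

$$\hat w_j=k^{-1}\,\#\{i\in S^*:N(\boldsymbol x_i)=j\},\qquad j=0,\dots,p.$$

None of the limits below depends on $c_0$.

We use the following classical facts (Kiefer, 1961; Kôno, 1962; Farrell et al., 1967; see also He et al., 2024, Section 2.2). With $D=\sqrt{4p^2+12p+17}$, let

$$a^*=\frac{(p+3)\{2p^2+3p+7+(p-1)D\}}{4(p+1)(p+2)^2},\qquad b^*=\frac{(p+3)\{4p^3+8p^2+11p-5+(2p^2+p+3)D\}}{8(p+1)(p+2)^3}.$$

A design on $\{-1,0,1\}^p$ that spreads weight $w_j$ evenly over the points with $j$ zeros is D-optimal on the cube if and only if

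$$\sum_j jw_j=p(1-a^*),\qquad \sum_j j(j-1)w_j=p(p-1)(1-2a^*+b^*).\tag{2.1}$$

*Kôno's design* is the solution with positive weights exactly on $j=0,1,p$. Its weights are

$$w_1^*=p(a^*-b^*),\qquad w_p^*=1-2a^*+b^*,\qquad w_0^*=1-w_1^*-w_p^*.$$

*Kiefer's design*, for $p=3,4,5$, is the solution with positive weights exactly on $j=0,1,2$. Expanding the formulas gives

$$a^*=1-1/p+O(p^{-2}),\qquad b^*=1-2/p+O(p^{-2}).\tag{2.2}$$

For large $p$, every optimal design therefore has about one middle value per row on average.

### 2.2 Characterization for a fixed number of variables

**Theorem 1.** *Fix $p\ge3$. Let $g$ be continuous and positive on $(-1,1)$, with $g(x)\sim c_g(1-x^2)^{\beta-1}$ as $x\uparrow1$, where $c_g,\beta>0$. Suppose that $k/n\to0$ and $k(k/n)^{1/(\beta p)}\to\infty$.*

*(i) If $\beta>1/2$, then $(\hat w_j)$ converges in probability to the weights of Kôno's design.*

*(ii) If $\beta<1/2$ and $p\in\{3,4,5\}$, then $(\hat w_j)$ converges in probability to the weights of Kiefer's design.*

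For $p=3$, the two limits are $(0.510,0.424,0,0.066)$ and $(0.576,0.227,0.197,0)$. Uniform variables have $\beta=1$. In that case the corners are the hardest support points to approach, and Kôno's design is the optimal design that uses them least.

### 2.3 Asymptotic properties for many variables

For the remaining results, we impose the following condition.

**Condition A.** The density $g$ is positive and Lipschitz on $[-1,1]$, $p\to\infty$, $k\le n/3$, and $k/(p^4R)\to\infty$, where $R=(n/k)^{1/p}$.

**Theorem 2.** *Under Condition A, if $R/\sqrt p\to0$, then $S^*$ shares $k-o_P(k)$ rows with the $k$ rows of largest Euclidean norm.*

Selection by norm is the D-optimal bounded design for the first-order model, because the determinant of a symmetric design then depends only on $E\|\boldsymbol x\|^2$. Theorem 2 covers fixed sampling fractions, as well as ratios $n/k$ that grow polynomially or exponentially in $p$.

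To describe larger data sets, put

$$\tau=\frac1{e\,g(1)R}.$$

For $\zeta>0$ and $0\le\gamma<\infty$, define a law on the nonnegative integers by

$$\pi_j(\zeta,\gamma)\propto\frac{\zeta^j}{j!}\,e^{-\gamma j^2/2}.\tag{2.3}$$

Its mean increases continuously from $0$ to $\infty$ with $\zeta$.

**Theorem 3.** *Assume Condition A and $R/\log p\to\infty$. Suppose that*

$$p\tau^2\to\lambda\in[0,\infty],\qquad \frac{(\log R)^2}{4p}\to\gamma\in[0,\infty].$$

*The following limits hold in probability.*

*(i) If $\lambda\ge1$, then $\sum_j j\hat w_j\to0$.*

*(ii) If $\lambda<1$ and $\gamma<\infty$, then $\hat w_j\to\pi_j(\zeta,\gamma)$ for every $j$, where $\zeta$ is the value that gives (2.3) the mean $1-\lambda$. For $\gamma=0$, this law is Poisson$(1-\lambda)$.*

*(iii) If $\gamma=\infty$, then $\hat w_1\to1$.*

Note that $\gamma>0$ forces $\lambda=0$. Table 1 summarizes the uniform case, in which the first transition occurs at $R=2\sqrt p/e$.

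*Table 1: The optimal subdata for uniform variables under Condition A.*

| Size of $R=(n/k)^{1/p}$ | Middle values in a selected row |
|---|---|
| $\log p\ll R\le 2\sqrt p/e$ | none |
| $R\sim 2\sqrt{p/\lambda}/e$, $0<\lambda<1$ | Poisson$(1-\lambda)$ |
| $R\gg\sqrt p$, $\log R\ll\sqrt p$ | Poisson$(1)$ |
| $\log R\sim2\sqrt{\gamma p}$, $0<\gamma<\infty$ | law (2.3) with mean $1$ |
| $\log R\gg\sqrt p$ | exactly one |

A heuristic explains the first transition. In the selected rows, each $1-x_j^2$ is roughly exponential with mean $\tau$. This scatter already carries information $\tau^2$ on each pure quadratic term. An average of $\nu$ middle values per row adds $\nu/p$ to that information, at the expense of the interactions. Up to terms free of $\nu$, the value of $\Phi/p$ is about $\log(\lambda+\nu)-\nu$, which is largest at $\nu=(1-\lambda)_+$.

### 2.4 Algorithm and its properties

In the setting of Theorem 3(ii), most of the optimal subdata can again be found from a single score.

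**Algorithm 1.** With $\zeta$ as in Theorem 3(ii), perform the following steps.

1. Set
$$\theta=1-\tau\log\frac{\sqrt\pi\,g(0)\,p}{g(1)\,\zeta\sqrt\tau}.\tag{2.4}$$
2. For each row, compute $Z=\sum_j\{(1-x_j^2)-\theta(1-x_j^2)^2\}$.
3. Select the $k$ rows with the smallest $Z$.

The cost is $O(np)$. Selection by norm is the same rule with $\theta=0$.

**Theorem 4.** *Under the assumptions of Theorem 3(ii), the output of Algorithm 1 shares $k-o_P(k)$ rows with $S^*$.*

## 3 Discussion

**Relation to the optimal designs.** Theorem 2 is an exact counterpart, for optimal subdata, of the similarity that He et al. (2024) noticed between two algorithms. By Theorem 3, the number of middle values prescribed by the optimal designs is approached only when $R\gg\sqrt p$. At that point the limit law is first Poisson(1), as for the best product design of Lim and Studden (1988). It agrees with Kôno's design only beyond the second transition.

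The first transition resembles the localization of exponential variables conditioned on a large second moment (Szavits-Nossan, Evans, & Majumdar, 2014; Chatterjee, 2017). Here the second moment is chosen by the D-criterion, and the excess is carried by a random number of coordinates.

**Scope.** Both transitions require $n$ to be superexponential in $p$, so Theorem 2 is the statement closest to practice. We give no finite-sample error bounds and do not treat dependent or unbounded variables. The theorems describe all but a vanishing fraction of the rows. The remaining rows may include points near the center that matter for particular parameters, such as the intercept.

## Appendix

Positive constants $c,C$ may change from line to line. We pass to subsequences freely, which suffices for convergence in probability. Put $\alpha=k/n$ and $\alpha'=\alpha(1+k^{-1/4})$. Under Condition A,

$$\tau=O(1),\qquad p^4/k=o(\tau),\qquad k^{-1/4}=o(1/p).$$

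For a row $\boldsymbol x$, write $u_j=1-x_j^2$ and

$$T=\sum_j u_j,\qquad Y=\sum_j u_j^2,\qquad H=T-Y=\sum_j x_j^2(1-x_j^2),\qquad W=Y-T^2/p.$$

### A.1 Preliminary lemmas

A design is *invariant* if permutations and sign changes of the coordinates preserve it. Let $d_\eta=\boldsymbol f^T\mathbf M(\eta)^{-1}\boldsymbol f$.

**Lemma 1.** *For a design $\eta$, put $a=1-E_\eta T/p$, $v=E_\eta W/(p-1)$, $V=\operatorname{Var}_\eta T$, and $b=E_\eta(1-T/p)^2-v/p$. Then*

$$\Phi(\eta)\le p\log a+\binom p2\log b+(p-1)\log v+\log(V/p).\tag{A.1}$$

*If $\eta$ is invariant and nonsingular, equality holds, and*

$$d_\eta=1+\frac{p-T}a+\frac{(p-T)^2-p+2T-Y}{2b}+\frac Wv+\frac{(T-E_\eta T)^2}V.\tag{A.2}$$

*Thus $d_\eta=\mathrm{const}+AT^2-\omega T+\kappa Y$, where*

$$A=\frac1{2b}-\frac1{pv}+\frac1V,\qquad \omega=\frac1a+\frac{p-1}b+\frac{2E_\eta T}V,\qquad \kappa=\frac1v-\frac1{2b}.\tag{A.3}$$

*Proof.* Symmetrizing $\eta$ preserves $a,b,v,V$ and, by concavity, does not decrease $\Phi$. For invariant $\eta$, the matrix is block diagonal. The linear terms give $aI$, and the interactions give $bI$. In the remaining block, the Schur complement of the intercept is the covariance matrix of $(x_j^2)_j$. It has eigenvalue $V/p$ on the vector of ones and $v$ on the orthogonal complement. ∎

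For designs $\eta,\eta'$ with $\eta$ nonsingular, let $\Delta_\eta(\eta')=\mathbf M(\eta)^{-1/2}\mathbf M(\eta')\mathbf M(\eta)^{-1/2}-I$. Then

$$\Phi(\eta')=\Phi(\eta)+E_{\eta'}d_\eta-m-B_\eta(\eta'),\tag{A.4}$$

where $B_\eta(\eta')\ge0$ is the sum of $y-\log(1+y)$ over the eigenvalues $y$ of $\Delta_\eta(\eta')$. In the Frobenius norm, $B\le\|\Delta\|^2$ if $\|\Delta\|\le1/2$, and $\|\Delta\|^2\le4B$ if $B\le1/4$.

**Lemma 2.** *Let $k\to\infty$ and $\eta\le\mu/\alpha'$. On an enlarged probability space, there is a subdata $S_\eta$ that coincides, with probability tending to one, with $k$ independent draws from $\eta$. If $d_{\eta_0}\le Cp^2$ on the support of $\eta$, then*

$$\|\Delta_{\eta_0}(S_\eta)-\Delta_{\eta_0}(\eta)\|=O_P(p^2/\sqrt k).$$

*Proof.* Accept each row with probability $\alpha'\,d\eta/d\mu$, and keep the first $k$ accepted rows. The number accepted is binomial with mean $k+k^{3/4}$. For $k$ independent draws, the expected squared norm in the display is at most $E_\eta d_{\eta_0}^2/k$. ∎

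**Lemma 3.** *Suppose that probability densities $q_p$ converge in $L^1$, are bounded in $L^{3/2}$, and have bounded third absolute moments. Then the density of the standardized sum of $r_p\to\infty$ independent draws from $q_p$ converges uniformly to the standard normal density.*

*Proof.* This is the usual Fourier proof of the local limit theorem. The moment bound gives $|\hat q_p(y)|\le e^{-cy^2}$ near zero, as well as the central limit theorem. Convergence in $L^1$ keeps $|\hat q_p|$ uniformly below one elsewhere. The Hausdorff–Young inequality bounds $\int|\hat q_p|^3$. Fourier inversion and dominated convergence complete the proof. ∎

**Lemma 4.** *Assume Condition A. Let $Z\ge0$ be a function of a row, with a continuous distribution under $\mu$ and $\alpha'$-quantile $t=O(p\tau)$. Put $\xi=\mu(\cdot\mid Z\le t)$ and $\hat S=\{i:Z_i\le t\}$.*

*(a) If $G$ has the sign of $Z-t$ and $|G|\le C|Z-t|$, then, uniformly in $S$,*

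$$E_SG-E_\xi G=k^{-1}\sum_{i\in S\triangle\hat S}|G_i|+o_P(\tau).$$

*(b) Suppose that $\lim_{\epsilon\downarrow0}\limsup_p\xi(Z>t-\epsilon\tau)=0$ and that*

$$\Gamma(S):=k^{-1}\sum_{i\in S\triangle\hat S}|Z_i-t|=o_P(\tau).$$

*Then $S$ shares $k-o_P(k)$ rows with $\hat S$, and hence with the $k$ rows of smallest $Z$.*

*Proof.* Part (a) is exact when $E_\xi G$ is replaced by $k^{-1}\sum_{\hat S}G_i$. That quantity has bias $O(k^{-1/4}t)=o(\tau)$ and standard deviation $O(t/\sqrt k)=o(\tau)$. For (b), note that $|\hat S|=k+o_P(k)$ and

$$|\hat S\setminus S|\le\#\{i\in\hat S:Z_i>t-\epsilon\tau\}+k\Gamma(S)/(\epsilon\tau).\qquad∎$$

### A.2 Proofs of Theorem 2 and Theorem 3(i)

Here $p\tau^2\ge c$. Let $t$ be the $\alpha'$-quantile of $T$, and put $\xi=\mu(\cdot\mid T\le t)$ and $X=T-t$. Write $X_\pm$ for the positive and negative parts of $X$.

We use exponential tilting as in Bahadur and Ranga Rao (1960). The central limit theorem gives $t<E_\mu T$ for large $p$. Hence there is an $s\in(0,\infty)$ for which the product law $\tilde P\propto e^{-T/s}\mu$ has $\tilde ET=t$. Put $\rho=\min(s,\sqrt p)$ and $w=\tilde EY-t^2/p$.

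**Lemma 5.**

*(a) We have $\min(s,1)\asymp\tau$, $t\asymp p\tau$, and $w\asymp p\tau^2$. If $\tau\to0$, then $s\sim\tau$, $t\sim p\tau$, and $w\sim p\tau^2$.*

*(b) We have $d\mu/d\tilde P=\alpha\Lambda e^{X/s}$, where $\Lambda\asymp\sqrt p\,\tau/\rho$.*

*(c) If $F\ge0$ depends on at most $\lceil p/2\rceil$ coordinates, then $\alpha^{-1}E_\mu[Fe^{-2X_+/s}]\le C\tilde EF$.*

*(d) Under $\xi$, the density of $T$ is at most $C/\rho$, $E_\xi|X|=O(\rho)$, and $E_\xi W=w+O(\sqrt p\,\tau^2)$.*

*Proof.* Assume that $s$ converges in $[0,\infty]$. Lemma 3 applies to $u_1/\min(s,1)$ under $\tilde P$, and the limit law is standard exponential if $s\to0$. With $L=E_\mu e^{-u_1/s}$, it gives

$$\alpha'=L^pe^{t/s}\,\tilde E[e^{X/s};X\le0]\asymp L^pe^{t/s}\frac{\rho}{\sqrt p\min(s,1)}.$$

Taking $p$th roots yields $1/R\sim L\exp(\tilde Eu_1/s)$. The right side is asymptotic to $eg(1)s$ if $s\to0$, and is of order one otherwise. This proves (a) and (b).

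The left side of (c) equals $\Lambda\tilde E[Fe^{-|X|/s}]$. The sum of the $u_j$ over the other coordinates has density at most $C/(\sqrt p\,\tau)$. Integrating over those coordinates first gives a factor at most $C\min\{1,s/(\sqrt p\,\tau)\}\asymp1/\Lambda$. This proves (c).

By (b), $-X$ has density at most $(C/\rho)e^{-y/s}$ under $\xi$. This gives $E_\xi|X|=O(\rho)$ if $s\le\sqrt p$. Otherwise, use $\Lambda=O(1)$ and $\tilde EX^2=O(p)$.

Finally, split $Y=Y_1+Y_2$ according to two halves of the coordinates. Part (c) with $F=(Y_i-\tilde EY_i)^2$ gives $E_\xi|Y-\tilde EY|=O(\sqrt p\,\tau^2)$. Also, $E_\xi(t^2-T^2)/p=O(\tau\rho)=O(\sqrt p\,\tau^2)$. ∎

**A common inequality.** Let $a,b,v,V$ refer to $\xi$. By Lemma 5, $a,b\ge c$, $v\asymp\tau^2$, and $V\ge c\tau^2$. Thus (A.2) gives $d_\xi\le Cp^2$ on the support of $\xi$. Lemma 2 and (A.4) then yield

$$\Phi(S^*)\ge\Phi(S_\xi)=\Phi(\xi)+o_P(1).$$

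Write $S=S^*$ and $[h]=E_Sh-E_\xi h$. Put

$$a_0=1-t/p\ge c,\qquad Q=X\Big(a_0-\frac X{2p}\Big),\qquad G=\frac X{pa}+\frac{(p-1)Q}{pb}.$$

Then $(1-T/p)^2=a_0^2-2Q/p$. Both $Q$ and $G$ have the sign of $X$ and are of exact order $|X|$.

Apply (A.1) to $S$, and bound its first two logarithms by their tangents at $a$ and $b$. Its last term exceeds that of $\xi$ by at most $O(\log p)$. Dividing by $p$ gives

$$[G]\le-\frac{[W]}{2pb}+\log_+\frac{E_SW}{E_\xi W}+O_P\Big(\frac{\log p}p\Big).\tag{A.5}$$

Take $Z=T$ in Lemma 4, and write $\Gamma=\Gamma(S)$. We have

$$E_SX_+\le\Gamma,\qquad E_SX_-\le k^{-1}\sum_{\hat S}|X_i|=O_P(\rho).$$

For any deterministic function $\psi$ of a row, the inequalities of Jensen and Markov give

$$E_S\psi\le\log\Big(k^{-1}\sum_{i=1}^ne^{\psi(\boldsymbol x_i)}\Big)\le\log(\alpha^{-1}E_\mu e^\psi)+O_P(1).\tag{A.6}$$

**Proof of Theorem 2.** Now $\sqrt p\,\tau\to\infty$. Since $u_1^2\le u_1$, a second-order expansion gives

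$$\log\tilde E\exp\{y(u_1^2-\tilde Eu_1^2)\}\le Cy^2\tau^4\qquad(|y|\le c/\tau).$$

Hence $F_i=\exp\{|Y_i-\tilde EY_i|/(\sqrt p\,\tau^2)\}$ satisfies $\tilde EF_i\le C$. Apply (A.6) to $\psi=\log F_i-2X_+/s$, and use Lemma 5(c). This gives

$$E_S|Y-\tilde EY|\le O_P(\sqrt p\,\tau^2)+C\sqrt p\,\tau\,\Gamma.$$

The quantity $(T^2-t^2)/p$ lies between $-2tX_-/p$ and $2X_+$. Together with Lemma 5(d), this shows that the same upper bound holds for $|[W]|$.

The right side of (A.5) is therefore at most

$$\frac{C|[W]|}{p\tau^2}+O_P\Big(\frac{\log p}p\Big)\le O_P(p^{-1/2})+\frac{C\Gamma}{\sqrt p\,\tau}=o_P(\tau)+o(1)\Gamma.$$

By Lemma 4(a), the left side is at least $c\Gamma-o_P(\tau)$. Hence $\Gamma=o_P(\tau)$. Lemma 5(d) gives $\xi(T>t-\epsilon\tau)\le C\epsilon$, so Lemma 4(b) applies. ∎

**Proof of Theorem 3(i).** Now $\tau\log p\to0$, so $\rho=s\sim\tau$ and $a_0\to1$. Apply (A.6) to $(\psi-X)/s$. By Lemma 5(b),

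$$E_S\psi\le E_SX_++s\log\tilde Ee^{\psi/s}+o_P(1).\tag{A.7}$$

First take $\psi=c_1N$, where $c_1=(1-c_0^2)/2$. A middle value has $u_j>2c_1$, so

$$\tilde Ee^{\psi/s}\le(1+Cs^{-1}e^{-c_1/s})^p\to1.$$

Thus $c_1E_SN\le E_SX_++o_P(1)$. It remains to show that $\bar q=E_SQ_+$ tends to zero in probability.

Take $\psi=\vartheta Y$, with $\vartheta\in(3/4,1)$ fixed. Dominated convergence gives $\tilde Ee^{\vartheta u_1^2/s}=1+2\vartheta s+o(s)$. Hence (A.7) yields

$$E_SY\le E_SX_+/\vartheta+2p\tau^2\{1+o_P(1)\}.$$

Moreover, $T^2\ge t^2+X_+^2-2tX_-$. Once $2\vartheta a_0\ge1$, we also have $X_+/\vartheta-X_+^2/p\le Q_+/(\vartheta a_0)$. Therefore

$$E_SW\le p\tau^2\{1+o_P(1)\}+\bar q/(\vartheta a_0).$$

In (A.5), we have $E_\xi W\sim p\tau^2\ge1-o(1)$ and $-[W]/(2pb)\le C\tau^2$. Since $b\le1$, we also have $[G]\ge(1-1/p)\bar q-o_P(1)$. It follows that

$$(1-1/p)\bar q\le\log(1+\bar q/\vartheta)+o_P(1).$$

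The positive root of $q=\log(1+q/\vartheta)$ tends to zero as $\vartheta\uparrow1$. Hence $\bar q\to0$ in probability. ∎

### A.3 Proofs of Theorem 3(ii) and Theorem 4

Let $\zeta$ range over a compact subset of $(0,\infty)$, and define $\theta$ by (2.4). Put $\delta=1-\theta$, $\varphi(u)=u-\theta u^2$, and $Z=T-\theta Y=\sum_j\varphi(u_j)$. Then $\delta\to0$ and $\delta/(\tau\sqrt p)\to\sqrt\gamma$.

Let $t$ be the $\alpha'$-quantile of $Z$, and put $\xi_\zeta=\mu(\cdot\mid Z\le t)$. Denote the mean and variance of $\pi(\zeta,\gamma)$ by $\nu(\zeta)$ and $\sigma^2(\zeta)$.

**Lemma 6.** *Uniformly in $\zeta$, we have $t\sim p\tau$, and under $\xi_\zeta$:*

*(a) $N$ converges to $\pi(\zeta,\gamma)$ in law and in all moments;*

*(b) $\xi_\zeta(Z\le t-\epsilon\tau)\to e^{-\epsilon}$ for each $\epsilon>0$;*

*(c) $E(t-Z)^2\to0$ and $E(Y-N-2\lambda)^2\to0$.*

*Consequently, $ET=O(\sqrt p)$, $EW\to\lambda+\nu(\zeta)$, and $\operatorname{Var}T\to\sigma^2(\zeta)$.*

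*Proof.* We may assume that $\zeta$ converges. Tilt $g$ on $\{|x|\ge c_0\}$ by $e^{-\varphi/\tau}$. On this set $\varphi\ge c_0^2u$, so Laplace's method gives the normalizing constant

$$L_1=g(1)\tau\{1+O(\tau)\}.$$

Under this tilted law, $U=\varphi/\tau$ has mean $\bar U=1+O(\tau)$, $Eu^2\sim2\tau^2$, and $Eu^4=O(\tau^4)$. The density of $U$ converges to the standard exponential density and satisfies Lemma 3. Its only possible singularity is of inverse square root type and carries exponentially small mass.

Tilt $g$ on $\{|x|<c_0\}$ by $e^{-(\varphi-\delta)/\tau}$. Here $\varphi-\delta=(2\theta-1)x^2-\theta x^4$ lies between $cx^2$ and $x^2$. The normalizing constant is $L_0\sim g(0)\sqrt{\pi\tau}$, and $x^2/\tau$ has bounded moments. By (2.4),

$$pL_0e^{-\delta/\tau}/L_1\to\zeta.$$

Let $\tilde P_j$ be the law of a row with $j$ randomly placed coordinates of the second kind and $p-j$ of the first kind. Let $h_j$ be the density under $\tilde P_j$ of $(Z-j\delta)/\tau$ plus an independent standard exponential variable. Undoing the tilts gives the exact identity

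$$\mu(N=j,Z\le z)=\binom pj(L_0e^{-\delta/\tau})^jL_1^{p-j}e^{z/\tau}\,h_j\Big(\frac{z-j\delta}\tau\Big).$$

Write $z=\tau(p\bar U+y\sqrt p)$. For fixed $j$, Lemma 3 shows, uniformly in $y$, that

$$\mu(N=j,Z\le z)=\frac{L_1^pe^{z/\tau}}{\sqrt{2\pi p}}\,\frac{\zeta^j}{j!}\Big\{e^{-(y-j\sqrt\gamma)^2/2}+o(1)\Big\}.\tag{A.8}$$

We have $h_j\le C/\sqrt p$ for $j\le p/2$, and $h_j\le1\le2^j/\sqrt p$ otherwise. So for every $j$, the left side of (A.8) is at most $L_1^pe^{z/\tau}p^{-1/2}C^{j+1}/j!$, and (A.8) can be summed over $j$.

Since $\{g(1)\tau\}^p=\alpha e^{-p}$, we obtain for bounded $y$

$$\mu(Z\le z)=\alpha\exp\{y\sqrt p+O(p\tau+\log p)\}.$$

The quantile $t$ therefore corresponds to $y=O(\sqrt p\,\tau+p^{-1/2}\log p)$. This value is bounded, and it tends to zero if $\gamma>0$. Thus $t\sim p\tau$, and (A.8) gives (a) and (b).

On $\{N=j\}$, the same bounds give

$$d\xi_\zeta/d\tilde P_j\le\sqrt p\,(C^{j+1}/j!)\,e^{-(t-Z)/\tau}\mathbf 1\{Z\le t\}.$$

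Hence $E(t-Z)^2=O(\sqrt p\,\tau^2)\to0$. Let $\lambda_2\to2\lambda$ be $p$ times the mean of $u^2$ under the first tilted law. Then $\tilde E_j(Y-j-\lambda_2)^2\le C(p\tau^4+j^2\tau^2)$, and summing over $j$ proves (c). The last assertions follow from $T=Z+\theta Y$ and $t^2/p\to\lambda$. ∎

The ratio $r(j)=(j+1)\pi_{j+1}/\pi_j$ is nonincreasing in $j$. Under $\pi$, Chebyshev's association inequality gives $EN(N-1)=E\,Nr(N)\le\nu^2$. Therefore $\sigma^2\le\nu$.

**A design whose variance function is linear in $Z$.** Let $\chi$ be $\mu$ conditioned on $\max_j|x_j|\le C_0\tau$. Choose the constant $C_0$ so large that this event has probability at least $\alpha'$. On this event,

$$T=p-O(1),\qquad W=o(1),\qquad Z\le p\delta+O(p\tau^2)=O(p^{3/2}\tau).$$

For $q\in[0,4]$, the invariant design

$$\eta=(1-q/p^2)\,\xi_\zeta+(q/p^2)\,\chi$$

satisfies $\eta\le\mu/\alpha'$. By Lemma 6, uniformly in $(\zeta,q)$, its parameters obey

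$$a\to1,\qquad b\to1,\qquad pv\to\lambda+\nu,\qquad V\to\sigma^2+q,\qquad \omega\sim p.$$

In the notation of (A.3), it follows that

$$VA\to1-(\sigma^2+q)\Big(\frac1{\lambda+\nu}-\frac12\Big),\qquad \frac\kappa\omega-\theta\to\frac1{\lambda+\nu}-1.$$

Choose $\zeta_\pm$ with $\nu(\zeta_\pm)=1-\lambda\pm\min\{1/4,(1-\lambda)/2\}$, and work on the rectangle $[\zeta_-,\zeta_+]\times[0,4]$. There $\lambda+\nu\in[3/4,5/4]$. The first limit is positive at $q=0$, because $\sigma^2\le\lambda+\nu$, and it is negative at $q=4$. The second limit is positive at $\zeta_-$ and negative at $\zeta_+$.

For each $p$, both functions are continuous in $(\zeta,q)$. The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if they take opposite signs on the respective pairs of opposite sides. So for large $p$ there is a common zero $(\zeta_p,q_p)$, and necessarily $\nu(\zeta_p)\to1-\lambda$. For this choice,

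$$d_\eta=\mathrm{const}-\omega Z,$$

and (A.2) gives $d_\eta\le Cp^2$ on the cube.

**Completion of the proofs.** Insert $S^*$ and $S_\eta$ into (A.4). Since $\Phi(S^*)\ge\Phi(S_\eta)$,

$$E_{S^*}Z\le E_{S_\eta}Z+B_\eta(S_\eta)/\omega.$$

By Lemma 2, $B_\eta(S_\eta)=O_P(p^4/k)=o_P(\tau)$. On the support of $\eta$, we have $0\le Z\le Cp^{3/2}\tau$. Hence both the sampling error in $E_{S_\eta}Z$ and the contribution of $\chi$ are $o_P(\tau)$. Thus

$$E_{S^*}Z\le E_{\xi_{\zeta_p}}Z+o_P(\tau).$$

Lemma 4(a), with $G=Z-t$, gives $\Gamma(S^*)=o_P(\tau)$. By Lemmas 4(b) and 6(b), $S^*$ shares $k-o_P(k)$ rows with $\hat S$. Given its size, $\hat S$ is an i.i.d. sample from $\xi_{\zeta_p}$. Lemma 6(a) now proves Theorem 3(ii).

Algorithm 1 uses $\lim\zeta_p$ in place of $\zeta_p$, which changes $\theta$ by $o(\tau)$. Label the two scores $Z,Z'$ so that their $\alpha'$-quantiles satisfy $t\le t'$. For fixed $\epsilon$ and $K$, and large $p$,

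$$\{Z\le t-\epsilon\tau,\ Y\le K\}\subset\{Z'\le t'\}.$$

By Lemma 6, the left set contains an arbitrarily large fraction of the mass of $\{Z\le t\}$ when $\epsilon$ is small and $K$ is large. The sets $\{Z\le t\}$ and $\{Z'\le t'\}$ both have mass $\alpha'$, so their symmetric difference has mass $o(\alpha)$. This proves Theorem 4. ∎

### A.4 Proofs of Theorem 1 and Theorem 3(iii)

Let $\xi^*$ be Kôno's design. By the equivalence theorem of Kiefer and Wolfowitz (1960), $d_{\xi^*}\le m$ on the cube, with equality on the support of $\xi^*$. By Lemma 1, $d_{\xi^*}+\kappa^*H$ is a quadratic polynomial in $T$, where $\kappa^*=1/(a^*-b^*)-1/(2b^*)$. It equals $m$ at $T=0,1,p$, so

$$d_{\xi^*}=m-\kappa^*H.$$

Here $\kappa^*>0$, because $d_{\xi^*}$ is nonconstant and at most $m$. The bound $d_{\xi^*}\le m$ also shows that the entries of $\mathbf M(\xi^*)^{-1}$ are at most a power of $p$.

Write $B=B_{\xi^*}$. By (A.4), every subdata $S$ satisfies

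$$\kappa^*E_{S^*}H+B(S^*)\le\kappa^*E_SH+B(S).\tag{A.9}$$

We have $|T-N|\le CH$, and both $1$ and $T$ belong to the span of $\boldsymbol f$. Consequently, when $B(S^*)\le1/4$,

$$|E_{S^*}N^r-E_{\xi^*}N^r|\le C\sqrt{B(S^*)}+Cp\,E_{S^*}H,\qquad r=1,2.\tag{A.10}$$

Here we used $E_{\xi^*}T^2=O(1)$, which follows from (2.1) and (2.2).

For a solution $(w_j)$ of (2.1), define $z_j$ by $\mu(N=j,H\le z_j)=w_j\alpha'$ whenever $w_j>0$. Put

$$\eta=\sum_jw_j\,\mu(\cdot\mid N=j,\ H\le z_j)\le\mu/\alpha'.$$

This design is invariant, and its moments of order at most four differ from those of $\xi^*$ by $O(E_\eta H)$. Lemma 2 therefore gives

$$B(S_\eta)=O_P\{p^4/k+p^C(E_\eta H)^2\},\tag{A.11}$$

whenever the expression in braces tends to zero.

**Proof of Theorem 1.** As $z\to0$, Dirichlet's integral gives

$$\mu(N=j,H\le z)\sim K_jz^{m_j},\qquad m_j=\beta(p-j)+j/2,$$

with constants $K_j>0$. Thus $z_j\asymp\alpha^{1/m_j}$. In case (i), use Kôno's weights, and in case (ii), use Kiefer's. The largest level, $z$, is $z_0$ in case (i) and $z_2$ in case (ii). In both cases $kz\to\infty$, so (A.11) gives $B(S_\eta)=o_P(z)$.

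By (A.9), both $E_{S^*}H$ and $B(S^*)$ are $O_P(z)$. By (A.10), $(\hat w_j)$ satisfies (2.1) up to $o_P(1)$.

(i) Since $z_1,z_p=o(z)$, (A.9) gives

$$E_{S^*}H\le\frac{m_0}{m_0+1}\,w_0^*z+o_P(z).$$

On the other hand, the law of large numbers gives

$$E_{S^*}H\ge\hat w_0z-\frac1k\sum_{i\le n:\,N_i=0}(z-H_i)_+=\hat w_0z-\frac{w_0^*z}{m_0+1}+o_P(z).$$

Hence $\hat w_0\le w_0^*+o_P(1)$. The sum $\sum_jw_j(j-1)(j-p)$ is determined by (2.1), so

$$p(\hat w_0-w_0^*)=\sum_{j=2}^{p-1}\hat w_j(j-1)(p-j)+o_P(1).$$

Therefore $\hat w_j\to0$ for $2\le j<p$, and (2.1) identifies the remaining limits.

(ii) For $j\ge3$, we have $m_j>m_2$. For each fixed $K$, the full data thus contain only $o_P(k)$ rows with $N\ge3$ and $H\le Kz$. The fraction of rows of $S^*$ with $H>Kz$ is $O_P(1)/K$. Hence $\hat w_j\to0$ for $j\ge3$, and (2.1) identifies the limit. ∎

**Proof of Theorem 3(iii).** Now $\tau$ is smaller than every power of $1/p$. Consider $z=x^2(1-x^2)$ near zero. Its density is $g(1)\{1+O(z)\}$ on the part $|x|\ge c_0$, and $g(0)z^{-1/2}\{1+O(\sqrt z)\}$ on the part $|x|<c_0$. Dirichlet's integral gives, uniformly in $j$ and in $z=O(p\tau)$,

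$$\mu(N=j,H\le z)\sim K_jz^{m_j},\qquad m_j=p-\frac j2,\qquad K_j=\binom pj\frac{g(1)^{p-j}\{\sqrt\pi\,g(0)\}^j}{\Gamma(m_j+1)}.$$

Here $\Gamma$ is the gamma function. Define $t_j$ by $K_jt_j^{m_j}=\alpha$, and put $\varsigma=\log(t_0/t_1)$. Then $t_0\asymp p\tau$, $t_p\asymp p\tau^2$, and

$$e^{p\varsigma}=(K_1/K_0)\,t_1^{-1/2}\asymp p^{3/2}t_1^{-1/2}.\tag{A.12}$$

Thus $e^{(p-1/2)\varsigma}\asymp p/\sqrt\tau$. Since $\gamma=\infty$, it follows that $\varsigma>0$ and $p\varsigma^2\to\infty$.

Use Kôno's weights in $\eta$. Then $z_j\le(1+1/p)t_j$. By (2.2), $w_0^*+w_p^*=O(1/p)$ and $\kappa^*\sim p$. Equations (A.9)–(A.11) give

$$E_{S^*}H\le t_1+O_P(t_0/p),\qquad E_{S^*}N=1+O_P(1/p),\qquad E_{S^*}N^2=O_P(1).\tag{A.13}$$

For a matching lower bound, note that $K_j\le K_0(Cp^{3/2})^j/j!$. By (A.12),

$$K_jz^{m_j}\le\alpha\,\frac{C^j}{j!}\,e^{p\varsigma(j-1)}(z/t_1)^{m_j}.$$

Set $y_j=t_1\exp\{-p\varsigma(j-1)/m_j\}$. Then $y_0=t_0$, $y_j\le t_0$, and $K_jy_j^{m_j}\le\alpha C^j/j!$. Therefore

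$$E_{S^*}H\ge\sum_j\hat w_jy_j-\frac1k\sum_{i\le n}(y_{N_i}-H_i)_+=\sum_j\hat w_jy_j-O_P(t_0/p),$$

because the subtracted term has expectation at most $C\sum_j(C^j/j!)\,t_0/(m_j+1)$.

For $j\ge1$, the inequality $p/m_j\le1+j/p$ gives $y_j\ge t_1\{1-\varsigma(j-1)-\varsigma j^2/p\}$. For $j=0$, the left side exceeds the right side by exactly $t_0\{1-(1+\varsigma)e^{-\varsigma}\}$. Since $\varsigma t_1\le t_0$, the moment bounds in (A.13) imply

$$E_{S^*}H\ge t_1+\hat w_0t_0\{1-(1+\varsigma)e^{-\varsigma}\}-O_P(t_0/p).$$

Comparison with the first bound in (A.13) yields $\hat w_0\min(\varsigma^2,1)=O_P(1/p)$. Hence $\hat w_0\to0$ in probability. Finally,

$$E_{S^*}|N-1|=E_{S^*}N-1+2\hat w_0\to0,$$

so $\hat w_1\to1$ in probability. ∎
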